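\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{maintheorem}{Theorem 2}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}

\def\R{\mathbb{R}}
\def\Z{\mathbf{Z}}
\def\Y{\mathbf{Y}}
\def\C{\mathbf{C}}
\def\B{\mathbf{B}}
\def\E{\mathbf{E}}
\def\I{\mathbf{I}}
\def\M{\mathbf{M}}
\def\P{\mathbf{P}}
\def\Q{\mathbf{Q}}
\def\q{\mathbf{q}}
\def\z{\mathbf{z}}
\def\0{\mathbf{0}}
\def\diag{\mathrm{diag}}
\def\tr{\mathrm{tr}}

\title{A Short Proof of Collapse in Self-Expressive\\ Deep Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-expressive methods cluster a dataset by writing each point as a linear combination of the others, and their deep variants learn an embedding of the points together with the coefficients. Haeffele, You and Vidal proved that this joint problem has degenerate solutions: with sparse regularization and a lower bound on the size of the embedding, every optimal embedding has just two non-zero points, which agree up to sign. Their proof solves a family of linear programs by duality and then optimizes over the family. Here we obtain the whole theorem from one inequality, found by taking the inner product of the self-expressive constraint with the embedding itself. We also give short proofs of the companion theorems, and we use the same inequality to solve the penalized sparse problem for every value of the regularization parameter.
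\end{abstract}

\section{Introduction and Background}

In subspace clustering one is given points lying near a union of low-dimensional linear subspaces and must decide which points share a subspace. Self-expressive methods arrange the points as the columns of $\Z\in\R^{d\times N}$ and look for coefficients $\C\in\R^{N\times N}$ which minimize
\begin{equation}
\label{eq:F}
F(\Z,\C)=\tfrac12\|\Z\C-\Z\|_F^2+\lambda\,\theta(\C),
\end{equation}
or which minimize the regularizer $\theta(\C)$ under the exact constraint $\Z=\Z\C$. The magnitudes of the coefficients then serve as edge weights in a graph to be partitioned. Sparse Subspace Clustering \citep{EV} uses the regularizer $\theta_{SSC}$, equal to the entrywise norm $\|\C\|_1$ if $\diag(\C)=\0$ and to $\infty$ otherwise, while Low-Rank Representation \citep{Liu} uses the nuclear norm.

\subsection{Self-Expressive Deep Subspace Clustering}

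For data on non-linear manifolds, \citet{Ji}, \citet{Peng} and many others let $\Z$ be the output of a neural network and train it jointly with $\C$. \citet{HYV} studied the regime where the network is expressive enough for $\Z$ to be a free variable. To exclude $\Z=\0$ they impose \textbf{Dataset Normalization} or \textbf{Batch/Channel Normalization}, which are respectively
\begin{equation}
\label{eq:norm}
\mathrm{(P1)}\quad \|\Z\|_F^2\ge\tau,
\qquad\qquad
\mathrm{(P2)}\quad \|\Z^i\|^2\ge\tau/d\ \text{ for every row }\Z^i,
\end{equation}
or else \textbf{Instance Normalization}, which fixes the norm of every column. Their central result, illustrated by their opening figure and tested in their main synthetic experiment, is their Theorem 2. It finds all minimizers of $\theta_{SSC}$ subject to $\Z=\Z\C$ and either constraint in \eqref{eq:norm}, and shows that each has only two non-zero points. We refer to it as the main theorem.

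The original proof has several stages. It replaces $\Z$ by a left null vector $\q$ of $\C-\I$, forms the dual of the linear program in $\C$ for fixed $\q$, and solves this dual by sorting the entries of $\q$. It then minimizes the resulting value over $\q$, recovers $\C$ by comparing the supports and signs of its rows, and returns to $\Z$. We know of no other proof in the literature. Later work has concentrated on different models: \citet{Meng} quote the eigenvector description of the optimal embedding and counter the collapse with a log-determinant term, and \citet{Mrabah} restrict $\C$ to projectors of a given rank.

\subsection{Paper Contributions}

We prove the main theorem, for both normalizations and with the complete set of minimizers, directly from the identity $\|\Z\|_F^2=\langle\Z,\Z\C\rangle$. The proof (Section~\ref{sec:main}) bounds each inner product between distinct points by the largest one and completes a square. It needs no preliminary lemma, no reduction to a null vector, no dual program and no auxiliary minimization. The same inequality also covers nearly optimal solutions and the penalized objective \eqref{eq:F}, whose minimizers for $\theta_{SSC}$ were not determined by \citet{HYV}.

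Theorems 1--4 below are due to \citet{HYV} and keep their original numbers. Our proofs of these four are independent of one another. Those of Theorems 2--4 remove the use of duality, while that of Theorem 1 is the original Rayleigh quotient argument in condensed form. The device behind our main proof is classical: one bounds an eigenvalue by a quadratic form, that is, by the numerical radius. For example, \citet{Nik} bounds the numerical radius of a zero-diagonal matrix in terms of its Frobenius norm, and our estimate for $d=1$ is the much easier $\ell_1$ counterpart. What we add is the observation that, applied to all of $\Z$ at once, this estimate has the main theorem as its equality case.

\myparagraph{Notation} We write $\Z_i$, $\Z^i$ and $\Z_{i,j}$ for a column, a row and an entry of $\Z$. The Euclidean norm is $\|\cdot\|$, the inner product of vectors or matrices is $\langle\cdot,\cdot\rangle$, and $\|\C\|_1=\sum_{i,j}|\C_{i,j}|$. The Schatten norm $\|\C\|_{\mathcal S_p}$ is the $\ell_p$ norm of the singular values. The matrix $\E\in\R^{N\times N}$ has $\E_{1,2}=\E_{2,1}=1$ and zeros elsewhere, and $[\z\ \z\ \0]\in\R^{d\times N}$ has two columns equal to $\z$ followed by $N-2$ zero columns. Throughout, $d\ge1$, $N\ge2$ and $\tau,\lambda>0$.

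\section{Theoretical Analysis}

\subsection{Dataset and Batch/Channel Normalization}

Fix either constraint in \eqref{eq:norm}, and call a matrix with $d$ rows \textbf{normalized} if it satisfies that constraint. We begin with the result for a general regularizer, which eliminates $\Z$ from the problem. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}
\label{thm:general}
Let $\theta:\R^{N\times N}\to\R\cup\{\infty\}$ be finite somewhere. For each $\C$, let $\sigma(\C)$ be the least singular value of $\C-\I$, and let the columns of $\Q$ be an orthonormal basis of the corresponding left singular subspace. A pair $(\Z,\C)$ minimizes $F$ subject to $\Z$ being normalized if and only if $\C$ minimizes $\frac{\tau}{2}\sigma(\C)^2+\lambda\theta(\C)$ and $\Z=\B\Q^\top$, where $\B$ is normalized and, when $\sigma(\C)>0$, also has $\|\B\|_F^2=\tau$.
\end{theorem}

Under (P2), the last condition says that every row of $\B$ has squared norm exactly $\tau/d$. The main theorem makes the solutions explicit for sparse regularization and exact self-expression.

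\begin{theorem}[Main theorem]
\label{thm:main}
The minimizers of $\|\C\|_1$ over all pairs $(\Z,\C)$ with $\diag(\C)=\0$, $\Z=\Z\C$ and $\Z$ normalized are exactly the pairs
\[
\big([\z\ \z\ \0]\,\P,\ \P^\top\E\P\big),
\]
where $\P$ is a signed permutation matrix, and $\|\z\|^2\ge\tau/2$ under $\mathrm{(P1)}$ or $\z_i^2\ge\tau/(2d)$ for all $i$ under $\mathrm{(P2)}$.
\end{theorem}

The reason is as follows. Self-expression writes $\|\Z\|_F^2$ as a linear combination of inner products between distinct points, with the entries of $\C$ as weights. No such inner product exceeds $\frac12\|\Z\|_F^2$ in absolute value, so a total weight of at least 2 is needed. Weight 2 suffices only if some inner product reaches this bound, which means that its two points agree up to sign and all other points vanish.

For Schatten norms the optimal embedding instead lies on a line.

\begin{theorem}
\label{thm:schatten}
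Let $1\le p<\infty$. The minimizers of $\|\C\|_{\mathcal S_p}$ over all pairs with $\Z=\Z\C$ and $\Z$ normalized are exactly the pairs $(\z\q^\top,\q\q^\top)$, where $\q\in\R^N$ is a unit vector, and $\|\z\|^2\ge\tau$ under $\mathrm{(P1)}$ or $\z_i^2\ge\tau/d$ for all $i$ under $\mathrm{(P2)}$.
\end{theorem}

The original statement must also be read with $p$ finite, since for $p=\infty$ the pair $(\Z,\I)$ is optimal for every normalized $\Z$.

\subsection{Instance Normalization}

When all points have the same norm, none can vanish. Taking inner products one column at a time shows that each point then acquires a duplicate, up to sign.

\begin{theorem}
\label{thm:instance}
Let $(\Z,\C)$ minimize $\|\C\|_1$ subject to $\diag(\C)=\0$, $\Z=\Z\C$ and $\|\Z_j\|^2=\tau$ for all $j$. Then for every $j$ we have $\|\C_j\|_1=1$ and $\Z_j=\pm\Z_i$ for some $i\ne j$. Moreover, $\Z_j=\pm\Z_i$ whenever $\C_{i,j}\ne0$.
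\end{theorem}

\subsection{The Effect of the Regularization Parameter}

We return to \eqref{eq:norm}. The estimate behind Theorem~\ref{thm:main} does not depend on $\Z=\Z\C$, so it also applies when that constraint is replaced by a penalty.

\begin{theorem}
\label{thm:penalized}
Let $\theta=\theta_{SSC}$ and $t=\max\{1-2\lambda/\tau,\,0\}$. The minimizers of $F$ subject to $\Z$ being normalized are exactly the pairs in which $\Z$ is normalized, $\|\Z\|_F^2=\tau$, and the following holds:
\begin{enumerate}
\item If $\lambda<\tau/2$, then $(\Z,\C)=([\z\ \z\ \0]\,\P,\ t\,\P^\top\E\P)$ for a vector $\z$ and a signed permutation matrix $\P$.
\item If $\lambda\ge\tau/2$, then $\C=\0$.
\end{enumerate}
\end{theorem}

Thus no choice of $\lambda$ gives an affinity graph with more than one edge, and exact self-expression is reached only in the limit $\lambda\to0$.

\section{Conclusions}

The two-point collapse found by \citet{HYV} comes from an elementary fact: an inner product between two distinct points is at most half the squared norm of the dataset. This fact and its equality case determine the optimal value and all optimal solutions, in the exact problem and in the penalized one.

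\section{Proofs of Results in Main Paper}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:general}}

\begin{proof}
Fix $\C$ and put $\sigma=\sigma(\C)$. The matrix $\M=(\C-\I)(\C-\I)^\top-\sigma^2\I$ is positive semidefinite, its kernel is the range of $\Q$, and
\[
\|\Z\C-\Z\|_F^2=\tau\sigma^2+\sigma^2\big(\|\Z\|_F^2-\tau\big)+\tr(\Z\M\Z^\top).
\]
For normalized $\Z$ the last two terms are non-negative. Since $\B$ and $\B\Q^\top$ have the same row norms, both terms vanish exactly for the matrices $\Z$ in the statement. One such matrix has every row equal to $\sqrt{\tau/d}\,\Q_1^\top$. The minimum of $F$ over $\Z$ is therefore $\frac{\tau}{2}\sigma^2+\lambda\theta(\C)$, and minimizing over $\C$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:main}

\begin{maintheorem}
The minimizers of $\|\C\|_1$ over all pairs $(\Z,\C)$ with $\diag(\C)=\0$, $\Z=\Z\C$ and $\Z$ normalized are exactly the pairs $([\z\ \z\ \0]\,\P,\ \P^\top\E\P)$, where $\P$ is a signed permutation matrix, and $\|\z\|^2\ge\tau/2$ under $\mathrm{(P1)}$ or $\z_i^2\ge\tau/(2d)$ for all $i$ under $\mathrm{(P2)}$.
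\end{maintheorem}

\begin{proof}
A signed permutation $(\Z,\C)\mapsto(\Z\P,\P^\top\C\P)$ preserves the constraints and the cost. The pair $([\z\ \z\ \0],\E)$ has cost 2, and it is feasible exactly for the stated vectors $\z$.

Given any feasible pair, apply a signed permutation so that $m=\max_{i\ne j}|\langle\Z_i,\Z_j\rangle|$ equals $\langle\Z_1,\Z_2\rangle$. Then
\begin{equation}
\label{eq:key}
2m+\|\Z_1-\Z_2\|^2+\sum_{k\ge3}\|\Z_k\|^2
=\|\Z\|_F^2
=\langle\Z,\Z\C\rangle
=\sum_{i\ne j}\C_{i,j}\langle\Z_i,\Z_j\rangle
\le m\|\C\|_1 .
\end{equation}
As $\Z\ne\0$, this gives $m>0$ and hence $\|\C\|_1\ge2$. If $\|\C\|_1=2$, the squares on the left vanish, so $\Z=[\z\ \z\ \0]$ with $\z\ne\0$. The first two columns of $\Z=\Z\C$ now read $\z=\C_{2,1}\z$ and $\z=\C_{1,2}\z$. These two entries equal 1 and so account for all of $\|\C\|_1$, giving $\C=\E$.
\end{proof}

\myparagraph{Nearly optimal solutions} Since \eqref{eq:key} gives $m\ge\|\Z\|_F^2/\|\C\|_1$, every feasible pair satisfies, after the same signed permutation,
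\[
\|\Z_1-\Z_2\|^2+\sum_{k\ge3}\|\Z_k\|^2\le\Big(1-\frac{2}{\|\C\|_1}\Big)\|\Z\|_F^2 .
\]
A nearly optimal embedding is thus nearly collapsed, with a bound independent of $d$ and $N$.

\subsection{Proof of Theorem \ref{thm:schatten}}

\begin{proof}
For a unit vector $\q$, the pair $(\z\q^\top,\q\q^\top)$ has cost 1, and it is feasible exactly for the stated vectors $\z$. Given any feasible pair, scale a non-zero row of $\Z$ to a unit vector $\q^\top$. Then $\q^\top\C=\q^\top$, so the largest singular value of $\C$ is at least 1, and $\|\C\|_{\mathcal S_p}\ge1$. Because $p$ is finite, equality forces the singular values to be $1,0,\dots,0$. In that case
\[
\|\C-\q\q^\top\|_F^2=\|\C\|_F^2-2\q^\top\C\q+1=0,
\]
so $\C=\q\q^\top$ and $\Z=\Z\C=(\Z\q)\q^\top$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:instance}}

\begin{proof}
For any feasible pair and any $j$, the Cauchy--Schwarz inequality gives
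\[
\tau=\langle\Z_j,\Z\C_j\rangle=\sum_{i:\,i\ne j}\C_{i,j}\langle\Z_i,\Z_j\rangle\le\tau\|\C_j\|_1 .
\]
Hence $\|\C\|_1\ge N$, and this value is attained when all points are equal and $\C$ is the permutation matrix of an $N$-cycle. At a minimizer the display is therefore an equality, term by term, for every $j$. So $\|\C_j\|_1=1$, and $\C_{i,j}\ne0$ implies $|\langle\Z_i,\Z_j\rangle|=\tau$, that is, $\Z_j=\pm\Z_i$. Such an index $i\ne j$ exists because $\C_j\ne\0$ and $\C_{j,j}=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:penalized}}

\begin{proof}
Put $a=1-t=\min\{2\lambda/\tau,1\}>0$. Each listed pair has $\Z\C=t\Z$ and $\|\C\|_1=2t$, so its objective value is
\[
F_0=\tfrac12a^2\tau+2\lambda t=a\tau-\tfrac12a^2\tau .
\]
Now let $\Z$ be normalized and $\diag(\C)=\0$, and set $\Y=\sqrt\tau\,\Z/\|\Z\|_F$. Then $F(\Z,\C)\ge F(\Y,\C)$, with equality only if $\Z=\Y$ or $\Y\C=\Y$. Signed permutations preserve $F$, so we may assume $\langle\Y_1,\Y_2\rangle=\max_{i\ne j}|\langle\Y_i,\Y_j\rangle|$. Write $D=\|\Y_1-\Y_2\|^2+\sum_{k\ge3}\|\Y_k\|^2$. Only the second equality in \eqref{eq:key} uses self-expression, and the other steps give $\langle\Y,\Y\C\rangle\le\frac12(\tau-D)\|\C\|_1$. Completing the square,
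\begin{align*}
F(\Y,\C)-F_0
&=\tfrac12\|\Y\C-t\Y\|_F^2+\lambda\|\C\|_1-a\langle\Y,\Y\C\rangle\\
&\ge\tfrac12\|\Y\C-t\Y\|_F^2+\big(\lambda-\tfrac12a\tau\big)\|\C\|_1+\tfrac12aD\|\C\|_1 .
\end{align*}
The three terms in the last line are non-negative, so the listed pairs are optimal.

At any minimizer all three terms vanish. In particular $\Y\C=t\Y\ne\Y$, so $\Z=\Y$. The objective is then $\frac12a^2\tau+\lambda\|\C\|_1$, and comparison with $F_0$ gives $\|\C\|_1=2t$. If $t=0$, this says $\C=\0$. If $t>0$, the third term forces $D=0$, so $\Z=[\z\ \z\ \0]$ with $\z\ne\0$. The first two columns of $\Z\C=t\Z$ give $\C_{2,1}=\C_{1,2}=t$, and hence $\C=t\E$.
\end{proof}

\end{document}
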